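# Minimal Uncertainty of False Discovery Proportion for Dependent $t$-Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation among tests is usually expected to make the false discovery proportion (FDP) more variable. Mei and Jiang (2022) derived the variance of FDP for weakly dependent $t$-tests, under side conditions that keep the fluctuations of true and false discoveries from cancelling. In this paper, we determine how much cancellation is possible. We consider $p$ two-sided $t$-tests at a fixed level, based on $n$ normal observations. Nulls and alternatives each form a nonvanishing fraction of the tests, and all standardized signals have size at least a fixed $\mu_*>0$. Suppose that the root mean square correlation of the nulls is at least $\alpha$, with $\alpha$ below a constant. We prove that the smallest possible variance of FDP has order $1/p+\alpha^2$ if $\mu_*\ge\mu_t$, and order $1/p+\alpha^2/n$ if $\mu_*<\mu_t$. Here $\mu_t$ is the positive inflection point of the power function of the $z$-test. Hence weak dependence among the nulls is necessary for FDP to concentrate when $n$ is bounded or $\mu_*\ge\mu_t$, but not when $\mu_*<\mu_t$ and $n\to\infty$. For signals of a common size we also find the minimal order, and the exact leading constant when $n$ is fixed and $p^{-1/2}\ll\alpha\ll1$.

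## 1 Introduction

Large-scale multiple testing is usually calibrated by the false discovery rate (FDR) of Benjamini and Hochberg (1995),
$$\mathrm{FDR}=E(\mathrm{FDP}),\qquad \mathrm{FDP}=\frac{\#\text{false rejections}}{\max(\#\text{rejections},1)}.$$
A study produces only one realization of the false discovery proportion (FDP), so FDR describes that study well only if FDP is stable.

Owen (2005), Efron (2007, 2010) and Schwartzman and Lin (2011) related the variance of the number of false discoveries to the correlations among the tests. Azriel and Schwartzman (2015) and Delattre and Roquain (2016) showed that the empirical distribution of correlated standard normal variables concentrates exactly when their mean squared correlation vanishes. Fan, Han and Gu (2012) and Fan and Han (2017) approximated FDP by a function of the principal factors, which is constant under weak dependence.

The variance of FDP under weak dependence was obtained by Mei, Yu and Jiang (2022) for $z$-tests and by Mei and Jiang (2022) for $t$-tests. More recently, Sun (2026) studied the Benjamini–Hochberg procedure in factor models with small loadings and dense rejections. There the variance of the limiting FDP is proportional, to leading order, to the mean squared correlation of the nulls.

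These results suggest that correlated nulls force an unstable FDP. However, FDP is a ratio, and a factor that moves true and false discoveries in the same proportion leaves it unchanged. To our knowledge, the extent of this cancellation has not been determined, nor has it been settled whether weak dependence is necessary for FDP to concentrate.

In this article, we answer both questions for normal data at a fixed threshold, with nonvanishing fractions of nulls and alternatives and with signals bounded away from zero. We first prove a lower bound on the variance of FDP for every sample size and every correlation matrix. We then construct one-factor models that attain its order for all correlation levels below a constant. Finally, we treat signals of a common size. The proofs follow the references.

## 2 Existing Results

Let $\mathbf X_1,\dots,\mathbf X_n$, $n\ge2$, be independent $N_p(n^{-1/2}\boldsymbol\mu,\boldsymbol\Sigma)$ vectors. By scale invariance we take $\boldsymbol\Sigma=(\sigma_{jk})$ to be a correlation matrix, possibly singular. Then $\mu_j$ is the noncentrality of the one-sample $t$-statistic $T_j$. The sets $\mathcal H_0=\{j:\mu_j=0\}$ and $\mathcal H_1=\{j:\mu_j\ne0\}$ have sizes $p_0$ and $p_1$.

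Fix $t\in(0,1)$, and let $q$ and $z$ be the upper $t/2$ quantiles of the $t_{n-1}$ and standard normal distributions. Put
$$t_j=1(|T_j|>q),\quad V=\sum_{j\in\mathcal H_0}t_j,\quad S=\sum_{j\in\mathcal H_1}t_j,\quad R=V+S,\quad \mathrm{FDP}=\frac{V}{\max(R,1)}.$$
The power functions of the $t$-test and the $z$-test are
$$\xi_n(\mu)=E\{\Phi(\mu-Q)+\Phi(-\mu-Q)\},\qquad \xi(\mu)=\Phi(\mu-z)+\Phi(-\mu-z),$$
where $Q=q\{\chi^2_{n-1}/(n-1)\}^{1/2}$. On $[0,\infty)$, the function
$$\xi''(\mu)=(\mu+z)\phi(\mu+z)-(\mu-z)\phi(\mu-z)$$
has a single zero $\mu_t\in(z,z+1)$, at which it changes from positive to negative. This constant appears in Mei, Yu and Jiang (2022). For $t=0.05$ we have $\mu_t\approx1.962$, where the power is about one half.

We measure dependence among the nulls by their root mean square correlation
$$\bar\sigma=\Big(p_0^{-2}\sum_{j,k\in\mathcal H_0}\sigma_{jk}^2\Big)^{1/2}.$$
It tends to zero if and only if $p_0^{-2}\sum_{j,k\in\mathcal H_0}|\sigma_{jk}|$ does.

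Mei and Jiang (2022) assume $\limsup EV/ES<1$ and
$$p^{-2}\sum_{j,k}|\sigma_{jk}|=O(p^{-\delta})\quad\text{for some }\delta>0.\tag{1}$$
Their Theorem 1 states that $\mathrm{FDP}-EV/ER\to0$ almost surely. Under three further conditions on $\boldsymbol\Sigma$, their Theorem 2 reduces the variance of FDP to that of its linearization. In the accompanying proof, these conditions give the lower bound
$$\mathrm{Var}(\mathrm{FDP})\gtrsim 1/p+\bar\sigma^2\tag{2}$$
when $p_0$ and $p_1$ have order $p$. Cancellation is excluded by their Condition (4). It requires the squared correlations among nulls to outweigh those between nulls and weak alternatives, where "weak" refers to a Studentized version of $\mu_t$.

## 3 Minimal Uncertainty of FDP for Dependent $t$-Tests

### 3.1 Theoretical results

We impose none of these conditions. Instead we fix $\pi_*\in(0,1/2]$ and $\mu_*>0$, and assume
$$\min(p_0,p_1)\ge\pi_*p,\qquad |\mu_j|\ge\mu_*\ \text{ for all }j\in\mathcal H_1.\tag{3}$$
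In the theorems, positive constants, including those implicit in $\asymp$, depend only on $(t,\pi_*,\mu_*)$.

**Theorem 1.** *Under (3), for every $n\ge2$ and every correlation matrix,*
$$\mathrm{Var}(\mathrm{FDP})\ge c\left\{\frac1p+\frac{\bar\sigma^2}{1+n(\mu_t-\mu_*)_+^2}\right\}.$$

Thus no dependence structure improves on the order $1/p$ of independent tests. If $n$ is bounded or $\mu_*\ge\mu_t$, then (2) holds with no condition on $\boldsymbol\Sigma$.

For weak signals, the bound comes from Studentization. Rescaling the noise leaves every null $t$-test unchanged, but it changes the power of every non-null test in the same direction. So the alternatives can follow the fluctuations of the nulls only by adding a fluctuation that the nulls do not share.

The next theorem shows that the loss of a factor $n$ is real. For given $n,p_0,p_1$, let $v(\alpha)$ be the infimum of $\mathrm{Var}(\mathrm{FDP})$ over all $(\boldsymbol\mu,\boldsymbol\Sigma)$ that satisfy (3) and $\bar\sigma\ge\alpha$.

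**Theorem 2.** *There is $\alpha_0>0$ such that, whenever $n\ge2$, $\min(p_0,p_1)\ge\pi_*p$ and $0<\alpha\le\alpha_0$,*
$$v(\alpha)\asymp\begin{cases}1/p+\alpha^2,&\mu_*\ge\mu_t,\\[2pt] 1/p+\alpha^2/n,&\mu_*<\mu_t.\end{cases}$$
*These orders are attained by one-factor models with $0\le\sigma_{jk}\le C\alpha$ for $j\ne k$.*

For $\alpha=p^{-\delta}$ with $\delta<1/2$, the attaining models satisfy (1). Hence (1) does not imply (2) uniformly in $n$ when $\mu_*<\mu_t$. For $\alpha=\alpha_0$, the models are strongly dependent.

Say that FDP *concentrates* along a sequence of models if $\mathrm{FDP}-\theta_p\to0$ in probability for some constants $\theta_p$.

**Corollary 1.** *Consider sequences of models satisfying (3), with $p\to\infty$.*

*(a) If $n$ is bounded or $\mu_*\ge\mu_t$, then FDP concentrates only if $\bar\sigma\to0$.*

*(b) If $n$ and $\max_j|\mu_j|$ are bounded, then FDP concentrates if and only if $p^{-2}\sum_{j,k}|\sigma_{jk}|\to0$.*

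*(c) If $\mu_*<\mu_t$ and $n\to\infty$ at any rate, there are models with $\bar\sigma\ge\alpha_0$ in which $\mathrm{FDP}-EV/ER\to0$ in $L^2$. If $n\ge p$, they have $\mathrm{Var}(\mathrm{FDP})\asymp1/p$.*

For convergence in probability, part (b) identifies exactly how far assumption (1) can be relaxed when the sample size and the signals are bounded.

The models behind part (c) may have signals of many sizes. The simulations of Mei and Jiang (2022) use a single size, so we also consider the infimum $v_=(\alpha)$ under the further restriction that $|\mu_j|=\mu_*$ on $\mathcal H_1$. With $\operatorname{sign}(0)=0$, define
$$k_*=\min\{k\in\{2,4,\dots\}:\ \operatorname{sign}\xi^{(k)}(\mu_*)\ne\operatorname{sign}\xi^{(k)}(0)\}.$$

**Theorem 3.** *Assume $\min(p_0,p_1)\ge\pi_*p$.*

*(a) The index $k_*$ is finite. There is $\alpha_1>0$ such that, for $n\ge2$ and $0<\alpha\le\alpha_1$,*
$$v_=(\alpha)\asymp1/p+\alpha^2/n+\alpha^{k_*}.$$

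*(b) If $n$ is fixed, $\alpha\to0$ and $p\alpha^2\to\infty$, then*
$$v_=(\alpha)\sim\frac{\theta^2(1-\theta)^2\,\xi_n''(0)^2}{2t^2\,(1+2K+nK^2)}\,\alpha^2,$$
*where*
$$\theta=\frac{p_0t}{p_0t+p_1\xi_n(\mu_*)},\qquad K=\max\Big\{-\frac1n,\ \frac{\xi_n''(\mu_*)}{\mu_*\xi_n'(\mu_*)}\Big\}.$$

We have $k_*=2$ exactly when $\mu_*\ge\mu_t$. As another example, $t=0.05$ and $\mu_*=1$ give $k_*=4$.

### 3.2 Attaining the minimal variance of FDP

The mechanism is easiest to see for $z$-tests with a common factor $W\sim N(0,1)$. Give a null the loading $\rho\le1/2$, and let $A(W)$ be its conditional acceptance probability. Twice its statistic has conditional law $N(2\rho W,4-4\rho^2)$, and the null is accepted when this variable lies in $[-2z,0]\cup[0,2z]$.

Now give an alternative the loading $2\rho$ and a signal drawn from $\frac12N(z,3)+\frac12N(-z,3)$. Since $(1-4\rho^2)+3=4-4\rho^2$, its conditional acceptance probability is exactly $A(W)/2$. Load all the alternatives and a fraction $t/(1+t)$ of the nulls in this way, and leave the other nulls independent. Then
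$$\frac V{p_0}\to\frac{t}{1+t}\{2-A(W)\},\qquad \frac S{p_1}\to\frac12\{2-A(W)\}.$$
Both limits are random, but their ratio is constant.

This example uses signals arbitrarily close to zero. The main step towards Theorem 2 is to show that exact cancellation remains possible for every $\mu_*<\mu_t$. With $Z$ standard normal, write
$$b_\mu(x)=1(|x+\mu|\le z),\qquad b=b_0,\qquad P_sf(w)=Ef\big(e^{-s}w+\sqrt{1-e^{-2s}}\,Z\big).$$
Then $P_sb_\mu(W)$ is the conditional acceptance probability of a $z$-test with signal $\mu$ and loading $e^{-s}$.

**Proposition 1.** *There are nonzero finite positive measures $\nu_0$ on $[0,\infty)$ and $\nu_1$ on $[0,\infty)\times\{|\mu|\ge\mu_*\}$ with*
$$\int P_sb\;\nu_0(ds)=\int P_sb_\mu\;\nu_1(ds,d\mu)\tag{4}$$
*if and only if $\mu_*<\mu_t$.*

We treat (4) as a control problem with nonnegative controls for the Ornstein–Uhlenbeck equation. Two devices are borrowed from control theory. One is to absorb a small signed control into a positive one (Lohéac, Trélat and Zuazua, 2017). The other is to convert an auxiliary control into an admissible one by a differential identity (Coron and Lissy, 2014).

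Cancellation of the first Hermite term of an empirical process, by loadings of opposite signs, appears in Delattre and Roquain (2016). Identity (4) cancels the terms of all orders. Dobriban (2026) also couples nulls and alternatives through one factor, with the different aim of inflating FDR.

## 4 Discussion

Under (3), the side conditions of Mei and Jiang (2022) are unnecessary for the lower bound (2) if the sample size is bounded or all signals reach $\mu_t$. In that case any nonvanishing correlation among the nulls leaves FDP unstable, which supports their advice to report a variance along with FDR. With weaker signals, the contribution of null correlation can shrink by a factor of order $n$, and by no more.

Several restrictions remain. The measures in Proposition 1 come from a separation argument, so $\alpha_0$ is not explicit, and we have not shown that the signals can be kept bounded above. Our results also do not cover sparse alternatives or data-dependent thresholds. The expansion of Sun (2026) indicates that the Benjamini–Hochberg threshold behaves differently.

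# Supplementary Material

## A Notation and Review of Technical Tools

Write $\sigma_{jk}=u_j^Tu_k$ with unit vectors $u_j\in\mathbb R^p$. Let $G$ be an $n\times p$ standard Gaussian matrix with rows $G_i^T$. After an orthogonal transformation of the sample,
$$t_j=1-b_{n,\mu_j}(Gu_j),\qquad b_{n,\mu}(x)=1\Big\{|x_1+\mu|\le q\Big(\sum_{i\ge2}\frac{x_i^2}{n-1}\Big)^{1/2}\Big\}.$$
We use $P_s$ for functions on $\mathbb R^n$ as well. Norms $\|\cdot\|_2$ and $\|\cdot\|_4$ of functions refer to the standard Gaussian measure. For $a\in[0,1]$, put
$$L_a=(1-a)V-aS=(\mathrm{FDP}-a)R.$$
Since $V/p\le\mathrm{FDP}\le1-S/p$ and $\xi_n\ge t$, the choice $a=\mathrm{FDR}$ gives
$$\min(a,1-a)\ge\pi_*t,\qquad \mathrm{Var}(L_a)\le p^2\,\mathrm{Var}(\mathrm{FDP}).\tag{5}$$
Since $EV/ER-\mathrm{FDR}=\mathrm{Cov}(\mathrm{FDP},R)/ER$ and $ER\ge pt$, we also have
$$|EV/ER-\mathrm{FDR}|\le t^{-1}\mathrm{Var}(\mathrm{FDP})^{1/2}.\tag{6}$$

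Let $\mathcal L=\partial_x^2-x\partial_x$ be the generator of $P_s$ on $\mathbb R$, and let $\mathcal D=\partial_s-\mathcal L$. We use the standard maximum principles and interior regularity for parabolic equations, and the following results.

- **(F1)** Mehler's formula. For jointly normal standard variables with correlation $\rho$, the Hermite polynomials satisfy $E\{He_k(Z)He_l(Z')\}=k!\rho^k1(k=l)$. Accordingly, $P_s$ multiplies the Hermite component of degree $k$ by $e^{-ks}$.
- **(F2)** If $e^{-2s}\le1/3$, then $\|P_sf\|_4\le\|f\|_2$ (Nelson, 1973).
- **(F3)** For a $p\times p$ correlation matrix $(m_{jk})$, the matrix $(m_{jk}^2-1/p)$ is positive semidefinite (Vybíral, 2020, Corollary 2).
- **(F4)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F5)** Let $O\subset\Omega$ be nonempty bounded open intervals, and let $T>0$. For each $y_0\in L^2(\Omega)$ there is an $L^2$ source $v$, supported in $O$, that steers $y_0$ to zero. That is, the solution $y\in C([0,T];L^2(\Omega))$ of $\mathcal Dy=v$, with zero boundary values and $y(0)=y_0$, has $y(T)=0$. Moreover $\sup_s\|y(s)\|_{L^2(\Omega)}\le C\|y_0\|_{L^2(\Omega)}$, with $C$ independent of $y_0$ (Fursikov and Imanuvilov, 1996).

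## B Lemmas

Lemmas 1–3 support the lower bounds. Lemmas 4–6 support the constructions.

**Lemma 1.** *(a) We have $\|Q-z\|_2\le Cn^{-1/2}$ and $\sup_\mu|\xi_n^{(k)}(\mu)-\xi^{(k)}(\mu)|\le C_kn^{-1/2}$.*

*(b) The function $\gamma_n(\mu)=\mu\xi_n'(\mu)$ is positive for $\mu\neq0$. There is $K$ with $0\le K\le C\{(\mu_t-\mu_*)_++n^{-1/2}\}$ such that $\xi_n''(\mu)\le K\gamma_n(\mu)$ whenever $|\mu|\ge\mu_*$.*

*Proof.* (a) We have $q-z=O(1/n)$ and $E(Q/q-1)^2\le E(Q^2/q^2-1)^2=2/(n-1)$. The second claim follows because all derivatives of $\Phi$ are bounded.

(b) By symmetry, take $\mu>0$. Then
$$\xi_n'(\mu)=E\{\phi(Q-\mu)(1-e^{-2Q\mu})\}>0.$$
The function $r\mapsto\log(1-e^{-2r^2})$ is increasing and concave, and $(y,\mu)\mapsto\sqrt{y\mu}$ is concave. Hence $\phi(y-\mu)(1-e^{-2y\mu})$ is log-concave on the positive quadrant. The density of $Q$ is also log-concave. By (F4), $\xi_n''/\xi_n'$ is nonincreasing on $(0,\infty)$, so we may take $K=\xi_n''(\mu_*)_+/\gamma_n(\mu_*)$.

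Part (a) and positivity give $\inf_n\gamma_n(\mu_*)>0$. The bound on $K$ now follows from part (a) and $\xi''(\mu_*)_+\le C(\mu_t-\mu_*)_+$. ∎

**Lemma 2.** *Let $a\in[0,1]$.*

*(a) Suppose $K\in\mathbb R$ and $\xi_n''(\mu_j)\le K\gamma_n(\mu_j)$ for all $j\in\mathcal H_1$. Then there is a centered quadratic form $U$ in $G$, with $EU^2=1$, such that*
$$E(L_aU)\ge\frac{(1-a)\,\xi_n''(0)\,p_0\bar\sigma}{\{2(1+2K+nK^2)\}^{1/2}}.$$

*(b) We have*
$$\mathrm{Var}(L_a)\ge\frac{a^2}{2n}\min_{j\in\mathcal H_1}\gamma_n(\mu_j)^2\sum_{j,k\in\mathcal H_1}\sigma_{jk}^2.$$

*Proof.* For $Y\sim N(0,I_n)$, let $\mathbf h(\mu)\in\mathbb R^n$ have entries $h_i(\mu)=E[\{1-b_{n,\mu}(Y)\}(Y_i^2-1)]$. Gaussian integration by parts gives the first identity in
$$h_1(\mu)=\xi_n''(\mu),\qquad\sum_ih_i(\mu)=-\gamma_n(\mu).\tag{7}$$
The second follows by differentiating $E\{1-b_{n,\mu}(\tau Y)\}=\xi_n(\mu/\tau)$ at $\tau=1$.

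For a symmetric matrix $B$, put $U_i=G_i^TBG_i-\operatorname{tr}B$. These variables are independent, with variance $2\|B\|_F^2$. Since $E(U_i\mid Gu_j)=(u_j^TBu_j)\{(G_i^Tu_j)^2-1\}$, we have
$$E(t_jU_i)=(u_j^TBu_j)\,h_i(\mu_j).$$

For (a), take $B=\sum_{j\in\mathcal H_0}u_ju_j^T$, so that $\|B\|_F=p_0\bar\sigma$. Let $U'=U_1+K\sum_iU_i$. By (7),
$$E(t_jU')=(u_j^TBu_j)\{\xi_n''(\mu_j)-K\gamma_n(\mu_j)\},$$
which is nonpositive on $\mathcal H_1$. Thus $E(L_aU')\ge(1-a)\xi_n''(0)\|B\|_F^2$. Normalize using $EU'^2=2(1+2K+nK^2)\|B\|_F^2$.

For (b), take $B=\sum_{j\in\mathcal H_1}u_ju_j^T$ and $U'=\sum_iU_i$. The null tests are uncorrelated with $U'$, because $\gamma_n(0)=0$. Hence $E(L_aU')\ge a\min_{\mathcal H_1}\gamma_n(\mu_j)\|B\|_F^2$, while $EU'^2=2n\|B\|_F^2$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 3.** *Let $\mathbf Z\sim N(0,\boldsymbol\Sigma)$, let $f_1,\dots,f_p$ be bounded, and put $\bar f(x)=(2p)^{-1}\sum_j\{f_j(x)+f_j(-x)\}$. Then $\mathrm{Var}\{\sum_jf_j(Z_j)\}\ge p\,\mathrm{Var}\{\bar f(Z_1)\}$.*

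*Proof.* Let $f_{jl}=E\{f_j(Z_j)He_l(Z_j)\}$. By (F1), the left side is $\sum_{l\ge1}(l!)^{-1}\sum_{j,k}f_{jl}f_{kl}\sigma_{jk}^l$, and each inner sum is nonnegative. Discard the odd $l$. For even $l$, apply (F3) to the correlation matrix $(\sigma_{jk}^{l/2})$. The inner sum is then at least $p^{-1}(\sum_jf_{jl})^2$. Parseval's identity for $\bar f$ completes the proof. ∎

Let $\omega(x)=(1+x^2)^{-1}$. Let $\mathbb X$ be the Banach space of even continuous functions $f$ on $\mathbb R$ for which $f/\omega$ has a finite limit at infinity, with norm $\sup|f|/\omega$. Let $\mathcal K$ be the convex cone of $f\in\mathbb X$ such that
$$P_1f=\int P_sb_\mu\,d\nu$$
for some finite positive measure $\nu$ on $[0,\infty)\times\{|\mu|\ge\mu_*\}$. It contains $P_s(b_\mu+b_{-\mu})$ for all $s>0$ and $\mu\ge\mu_*$. We will use the fact that a convolution is a mixture: $b*g=\int b_\mu\,g(-\mu)\,d\mu$.

**Lemma 4.** *The cone $\mathcal K$ has an interior point $f_*$ with $\lim_{x\to\infty}f_*(x)/\omega(x)>0$.*

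*Proof. Step 1: a positive representation.* Define
$$m_0(x)=\frac{(|x|-\mu_*-z)_+}{|x|^3},\qquad m=b*m_0,\qquad f_*=b*m,$$
with $m_0(0)=0$. The function $m$ vanishes on $[-\mu_*,\mu_*]$ and is positive elsewhere. At infinity, $m/\omega\to2z$ and $f_*/\omega\to4z^2$.

The rule $x(f*g)=(xf)*g+f*(xg)$ gives $\mathcal Lf_*=b*g_*$, where
$$g_*(x)=m_0'(x+z)-m_0'(x-z)-2\{(xb)*m_0'\}(x)-\{b*(xm_0')\}(x).$$
This function is even, vanishes on $(-\mu_*,\mu_*)$, and satisfies $|g_*|\le C\omega$. As $x\downarrow\mu_*$, it tends to $(\mu_*+z)^{-3}>0$. Therefore $g_*+\beta m\ge m$ for a large constant $\beta$. Integrating the derivative of $e^{\beta s}P_sf_*$ over $[0,1]$ gives
$$P_1f_*=e^{-\beta}\,b*m+\int_0^1e^{-\beta(1-s)}P_s\{b*(g_*+\beta m)\}\,ds.\tag{8}$$
The mixing density in the integral is integrable, vanishes on $(-\mu_*,\mu_*)$, and is at least $e^{-\beta}m$.

*Step 2: steering to zero with a distant source.* Let $f\in\mathbb X$ with $|f|\le\omega$, and put $y(s,\cdot)=P_sf$. The inequality $\omega(x+x')\le2\omega(x)(1+x'^2)$ gives $|y|+|\partial_xy|\le C\omega$ for $1/4\le s\le1$. Here and below, $C$ does not depend on $f$.

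Set $x_0=\mu_*+z+1$, $\Omega=(-x_0-3,x_0+3)$ and $O=(x_0+2,x_0+3)$. Define $\tilde y$ on $(0,1)\times\Omega$ in three pieces. It equals $y$ for $s\le1/3$, the controlled solution from (F5) for $1/3\le s\le2/3$, and zero afterwards.

This function is continuous in time with values in $L^2(\Omega)$. So it solves $\mathcal D\tilde y=0$ in distributions on $(0,1)\times\{|x|<x_0+2\}$. By interior regularity it is smooth there, and each derivative is bounded on $[1/4,3/4]\times\{|x|\le x_0+1\}$, uniformly in $f$.

Choose a smooth $\eta(x)$ equal to one for $|x|\le x_0$ and supported in $|x|<x_0+1$. Choose a smooth $\chi(s)$ equal to one for $s\le1/3$ and zero for $s\ge2/3$. Put
$$Y=\eta\tilde y+(1-\eta)\chi y,\qquad h=-\mathcal DY.$$
Then $Y=y$ for $s\le1/3$ and $Y=0$ for $s\ge2/3$. The smooth function $h$ is supported in $[1/3,2/3]\times\{|x|\ge x_0\}$. For $|x|\ge x_0+1$ we have $h=-\chi'y$ and $\mathcal Dh=-\chi''y$. Consequently,
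$$|h|+|\partial_xh|+|\mathcal Dh|\le C\omega.$$

*Step 3: converting the source into a mixture.* Define
$$M(s,x)=\frac1{2z}\int_{x-2z}^xh(s,w)\,dw,\qquad g_s(x)=\frac1{2z}(\mathcal Dh+2z\,\partial_xh+h)(s,x-z).$$
Suppressing $s$, direct integration gives
$$(b*g_s)(x)=\frac1{2z}\Big\{\int_{x-2z}^x(\partial_sh-\partial_w^2h)\,dw+(x+2z)h(x)-xh(x-2z)\Big\}=\mathcal DM+h.$$
Thus $\mathcal D(Y-M)=-b*g_s$. Integrating the derivative of $P_{1-s}(Y-M)$ over $[1/4,3/4]$ yields
$$P_1f=\int_0^1P_{1-s}(b*g_s)\,ds.\tag{9}$$
The function $g_s$ vanishes for $|x|<\mu_*+1$ and is bounded by $C\omega$, so $|g_s|\le Cm$. Adding $\varepsilon$ times (9) to (8) therefore leaves the mixing density nonnegative, for some $\varepsilon>0$ independent of $f$. Hence $f_*+\varepsilon f\in\mathcal K$. ∎

**Lemma 5.** *Let $z<\mu_*<\mu_t$. Let $\Lambda$ be an even, locally finite signed measure with $\int\omega\,d|\Lambda|<\infty$. If*
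$$\int P_sb\,d\Lambda\le0\le\int P_sb_\mu\,d\Lambda\qquad\text{for all }s>0\text{ and }\mu\ge\mu_*,$$
*then $\Lambda=0$.*

*Proof.* Put $d=\mu_*-z\in(0,1)$. Let $\phi_s$ be the $N(0,1-e^{-2s})$ density, and define
$$F(s,x)=-\int_0^x\!\!\int\phi_s(y-e^{-s}w)\,\Lambda(dw)\,dy.$$
This function is odd and real analytic in $x$, and it grows at most cubically. It solves
$$\partial_sF=\partial_x^2F+x\,\partial_xF.\tag{10}$$
The hypotheses say that
$$F(s,z)\ge0,\qquad F(s,x+2z)\le F(s,x)\quad\text{for }x\ge d.\tag{11}$$
For $r>0$ and $\lambda=e^{-r}$, the semigroup property gives
$$F(s+r,x)=\int_{\mathbb R}\lambda\phi_r(x-\lambda y)F(s,y)\,dy=\int_0^\infty\Gamma_r(x,y)F(s,y)\,dy,\tag{12}$$
where $\Gamma_r(x,y)=\lambda\{\phi_r(x-\lambda y)-\phi_r(x+\lambda y)\}$ is positive for $x,y>0$.

*Step 1: $F(s,x)\ge0$ for $x\ge d$.* Fix $s$, and let $I_l=[d+2zl,d+2z(l+1))$ for $l\ge0$. By (11), on $[d+2zl,\infty)$ the function $F(s,\cdot)$ is at most the periodic extension of its restriction to $I_l$.

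For a bounded periodic function $g$ with mean $\bar g$,
$$\int_0^\infty\Gamma_r(z,y)g(y)\,dy\to(1-t)\bar g\qquad\text{as }r\to\infty.$$
Indeed, after the substitution $w=\lambda y$, the kernel converges in $L^1$ to $\phi(z-w)-\phi(z+w)$, while $g(w/\lambda)$ converges weak-$*$ to $\bar g$. A bounded range of $y$ does not contribute to the limit. Since $F(s+r,z)\ge0$, the mean of $F(s,\cdot)$ over every $I_l$ is nonnegative.

Let $F_\infty(y)=\lim_lF(s,y+2zl)$. By monotone convergence, this $2z$-periodic function is locally integrable, has nonnegative mean, and satisfies $\int_{I_l}|F(s,\cdot)-F_\infty|\to0$.

Now choose $r$ with $\lambda$ irrational, and put
$$\Pi(x)=\int_{\mathbb R}\lambda\phi_r(x-\lambda y)F_\infty(y)\,dy.$$
The function $\Pi$ is continuous, with period $2z\lambda$ and nonnegative mean. By (12), the convergence on the $I_l$, and the polynomial growth of $F$, we have $F(s+r,x)-\Pi(x)\to0$ as $x\to\infty$. The points $x+2zl$ are dense modulo $2z\lambda$. Hence (11) gives, for $x\ge d$,
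$$F(s+r,x)\ge\limsup_{l\to\infty}\Pi(x+2zl)=\max\Pi\ge0.$$
Every positive time can be written as such a sum $s+r$, which proves the claim.

*Step 2: the negative part decays faster than the positive part.* Suppose $\Lambda\ne0$; constants may now depend on $\Lambda$. We claim that $F(1,x)>0$ for all $x>d$. Otherwise the strong maximum principle gives $F=0$ on $(0,1]\times(d,\infty)$. Analyticity then gives $F(s,\cdot)=0$ for $s\le1$, and letting $s\downarrow0$ gives $\Lambda=0$.

The function $-e^{-6s}He_5(x)\phi(x)$ solves (10). It is positive between its zeros $x_\pm=(5\pm\sqrt{10})^{1/2}$, both of which exceed $d$. By Step 1 and the comparison principle, there is $c_1>0$ with
$$F(s,x)\ge c_1e^{-6s}|He_5(x)|\phi(x)\qquad(s\ge1,\ x_-\le x\le x_+).\tag{13}$$
The function $e^{-8s}\sin3x$ is a supersolution of (10) on $[0,d]$, because $y\cos y\le\sin y$ on $[0,\pi]$. Also $F(s,0)=0$, $F(s,d)\ge0$, and $F(1,x)/\sin 3x$ is bounded on $(0,d]$. Comparison gives
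$$F(s,x)\ge-C_1e^{-8s}\qquad(s\ge1,\ 0\le x\le d).\tag{14}$$

*Step 3: contradiction.* For fixed $y$, the kernel $\Gamma_r(x,y)$ is proportional to $\phi_r(x)\sinh\{\lambda xy/(1-\lambda^2)\}$. Since $\sinh(w)/w$ increases on $(0,\infty)$,
$$\frac{\Gamma_r(d+2z,y)}{\Gamma_r(d,y)}\ge\frac{(d+2z)\phi_r(d+2z)}{d\,\phi_r(d)}\qquad\text{for all }y>0.$$
As $r\to\infty$, the right side has a limit greater than one, precisely because $\xi''(\mu_*)>0$. Fix $r$ for which it exceeds one. Then (11)–(14) and Step 1 give
$$0\ge\int_0^\infty\{\Gamma_r(d+2z,y)-\Gamma_r(d,y)\}F(s,y)\,dy\ge c_2e^{-6s}-C_2e^{-8s}$$
for all $s\ge1$, with $c_2>0$. This fails for large $s$. ∎

**Lemma 6.** *Let $\nu_0,\nu_1$ be nonzero finite positive measures on the sets in Proposition 1, with $\nu_1$ invariant under $\mu\mapsto-\mu$. Let $k\in\{2,4,\dots,\infty\}$, and suppose that*
$$D=\int P_sb\,d\nu_0-\int P_sb_\mu\,d\nu_1$$
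*has no Hermite component of degree $l$ for $1\le l<k$. Then there are $\alpha_0\in(0,1)$ and $C$, depending only on $t,\pi_*,\nu_0,\nu_1,k$, with the following property. For $n\ge2$, $\min(p_0,p_1)\ge\pi_*p$ and $0<\alpha\le\alpha_0$, some one-factor model satisfies*
$$\bar\sigma\ge\alpha,\qquad0\le\sigma_{jj'}\le\alpha/\alpha_0\ \ (j\ne j'),\qquad\mathrm{Var}(\mathrm{FDP})\le C(1/p+\alpha^2/n+\alpha^k),$$
*where $\alpha^\infty=0$. Its signals lie in the support of the $\mu$-marginal of $\nu_1$.*

*Proof.* Replacing $D$ by $P_1D$, we may assume $s\ge1$ under both measures. Write $|\nu_i|$ for the total masses, and set
$$\theta=\frac{p_0t}{p_0t+p_1|\nu_1|^{-1}\int\xi_n(\mu)\,d\nu_1},\qquad\kappa=\frac{\pi_*^2t}{2(|\nu_0|+|\nu_1|)},$$
$$\varepsilon_0=\frac{\kappa p|\nu_0|}{(1-\theta)p_0},\qquad\varepsilon_1=\frac{\kappa p|\nu_1|}{\theta p_1},\qquad\alpha_0=\frac\kappa2\int e^{-2s}d\nu_0.$$
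Since $\min(\theta,1-\theta)\ge\pi_*t$, both $\varepsilon_i$ are at most $1/2$. Define $r\ge0$ by $e^{-2r}=\alpha/\alpha_0$.

We draw the model at random, independently over $j$. For a null, draw $s_j$ from $\nu_0/|\nu_0|$. For an alternative, draw $(s_j,\mu_j)$ from $\nu_1/|\nu_1|$. For $j\in\mathcal H_i$, set the loading $\ell_j$ to $e^{-r-s_j}$ with probability $\varepsilon_i$, and to zero otherwise. The noise vector of test $j$ is $\ell_jW+(1-\ell_j^2)^{1/2}Z_j$, where $W,Z_1,\dots,Z_p$ are independent $N(0,I_n)$ vectors. Until the last step, expectations also average over the parameters.

We have $EL_\theta=0$. Given $W$, the tests are independent, so $\mathrm{Var}(L_\theta\mid W)\le p$. By the choice of the $\varepsilon_i$,
$$E(L_\theta\mid W)=\text{constant}-\kappa p\,P_rD_n(W),\qquad D_n=\int P_sb_{n,0}\,d\nu_0-\int P_sb_{n,\mu}\,d\nu_1.$$

For $s\ge1$, the first coordinate of $e^{-s}W+(1-e^{-2s})^{1/2}Z_1$ has a uniformly bounded density, given $W$ and the other coordinates. Hence
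$$|P_sb_{n,\mu}(W)-P_sb_\mu(W_1)|\le C\,E(|Q'-z|\mid W),$$
where the random threshold $Q'$ has the law of $Q$. Regarding $D$ as a function of the first coordinate, Lemma 1(a) gives $\|D_n-D\|_2\le Cn^{-1/2}$.

Both $D_n$ and $D$ are invariant under $W\mapsto-W$, so they have no component of degree one. By (F1),
$$\mathrm{Var}\{P_rD_n(W)\}\le2e^{-4r}\|D_n-D\|_2^2+2\mathrm{Var}\{P_rD(W_1)\}\le C(\alpha^2/n+\alpha^k).$$

The number of rejected nulls with $\ell_j=0$ is binomial, with mean at least $p_0t/2$. Thus $P(R<p_0t/4)\le C/p$, and
$$E(\mathrm{FDP}-\theta)^2\le\frac{16\,EL_\theta^2}{(p_0t)^2}+\frac Cp\le C(1/p+\alpha^2/n+\alpha^k).\tag{15}$$

Finally, $\bar\sigma\ge p_0^{-1}\sum_{\mathcal H_0}\ell_j^2$. The summands are independent, lie in $[0,\alpha/\alpha_0]$, and have mean at least $2\alpha$. So $\bar\sigma\ge\alpha$ with probability at least $1/2$ once $p$ exceeds a constant. Some realization of the parameters in this event has mean squared error at most twice the bound (15), and its variance is no larger. For the remaining bounded values of $p$, use equicorrelation $\alpha$ and $\mathrm{Var}(\mathrm{FDP})\le1\le C/p$. ∎

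## C Proof of Theorem 1

Let $a=\mathrm{FDR}$. We have $\xi_n''(0)=2E\{Q\phi(Q)\}>0$, and this is bounded away from zero by Lemma 1(a). The constant $K$ of Lemma 1(b) satisfies
$$1+2K+nK^2\le C\{1+n(\mu_t-\mu_*)_+^2\}.$$
Lemma 2(a), the Cauchy–Schwarz inequality and (5) give
$$\mathrm{Var}(\mathrm{FDP})\ge\frac{c\,\bar\sigma^2}{1+n(\mu_t-\mu_*)_+^2}.\tag{16}$$

It remains to prove the bound $c/p$. Put $w_j=1-a$ on $\mathcal H_0$ and $w_j=-a$ on $\mathcal H_1$. Then
$$E(L_a\mid G_1)=\sum_jf_j(u_j^TG_1),\qquad f_j(x)=w_jP(Q<|x+\mu_j|).\tag{17}$$
Let $\bar f$ be as in Lemma 3, and let $\bar f_\infty$ be the same function with $z$ in place of $Q$. Uniformly in $\mu$,
$$\int\{P(Q<|x+\mu|)-1(z<|x+\mu|)\}^2\phi(x)\,dx\le2\phi(0)E|Q-z|.$$
Therefore $\|\bar f-\bar f_\infty\|_2\le Cn^{-1/4}$.

Let $d_0=\min(z,\mu_*)$. The only upward jump of $x\mapsto1(|x+\mu|>z)$ is at $z-\mu$. So for $|\mu|\ge\mu_*$ this function is nonincreasing on $(z-d_0,z+d_0)$. The alternatives have negative weights, and each null indicator jumps upward at $z$. It follows that
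$$\bar f_\infty(x')-\bar f_\infty(x)\ge(1-a)p_0/p\ge\pi_*^2t\qquad\text{for }z-d_0<x<z<x'<z+d_0.$$
Hence $\mathrm{Var}\{\bar f(Z)\}\ge c$ for all $n$ larger than a constant $n_0$. Lemma 3 and (5) give $\mathrm{Var}(\mathrm{FDP})\ge c/p$ for these $n$. For $n\le n_0$, use (16) and $\bar\sigma^2\ge1/p$. ∎

## D Proof of Proposition 1, Theorem 2 and Corollary 1

**Proposition 1.** Integrating (4) against $He_2\,\phi$ gives
$$\xi''(0)\int e^{-2s}d\nu_0=\int e^{-2s}\xi''(\mu)\,d\nu_1.$$
If $\mu_*\ge\mu_t$, the left side is positive and the right side is not, so (4) is impossible.

Suppose $\mu_*<\mu_t$. Increasing $\mu_*$ only strengthens the claim, so assume $\mu_*>z$. Let
$$f_0=\int_1^\infty e^{-2s}P_sb\,ds.$$
The substitution $w=e^{-s}x$ and dominated convergence give
$$\lim_{x\to\infty}x^2f_0(x)=\int_0^\infty w\{1-\xi(w)\}\,dw\in(0,\infty).$$
So $f_0\in\mathbb X$. Let $\mathcal K_0$ consist of the nonzero finite nonnegative combinations of $f_0$ and the functions $P_sb$, $s>0$. If some $f$ lies in $\mathcal K_0\cap\mathcal K$, the two representations of $P_1f$ give (4).

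Otherwise, Lemma 4 and the Hahn–Banach theorem give a nonzero continuous linear functional that is nonnegative on $\mathcal K$ and nonpositive on $\mathcal K_0$. The map $f\mapsto f/\omega$ identifies $\mathbb X$ with $C[0,\infty]$. So the functional has the form
$$f\mapsto\int f\,d\Lambda+\zeta\lim_{x\to\infty}\frac{f(x)}{\omega(x)},$$
with $\Lambda$ even and $\int\omega\,d|\Lambda|<\infty$.

The limit term vanishes at $P_sb$ and at $P_s(b_\mu+b_{-\mu})$. Hence $\Lambda$ satisfies the hypotheses of Lemma 5, and $\Lambda=0$. Evaluating at $f_*$ now gives $\zeta\ge0$, and evaluating at $f_0$ gives $\zeta\le0$. The functional is therefore zero, a contradiction. ∎

**Theorem 2.** The lower bounds follow from Theorem 1. If $\mu_*\ge\mu_t$, apply Lemma 6 with $k=2$, $\nu_0=\delta_0$ and $\nu_1=\delta_{(0,\mu_*)}+\delta_{(0,-\mu_*)}$.

If $\mu_*<\mu_t$, take the measures of Proposition 1. The left side of (4) is even, so symmetrizing $\nu_1$ in $\mu$ preserves the identity. Lemma 6 then applies with $D=0$ and $k=\infty$. ∎

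**Corollary 1.** Since FDP is bounded, it concentrates if and only if its variance tends to zero. Part (a) follows from Theorem 1. Part (c) follows from Theorem 2 with $\alpha=\alpha_0$, together with (6).

For necessity in (b), note that $\gamma_n(\mu_j)$ is bounded away from zero on $\mathcal H_1$. Part (a), Lemma 2(b) and (5) show that $\|\sum_{\mathcal H_i}u_ju_j^T\|_F=o(p)$ for $i=0,1$. The triangle inequality gives
$$\|\boldsymbol\Sigma\|_F=\Big\|\sum_ju_ju_j^T\Big\|_F=o(p),$$
and so $p^{-2}\sum_{j,k}|\sigma_{jk}|\to0$.

Conversely, Hermite expansion in $\mathbb R^n$ and (F1) give $|\mathrm{Cov}(t_j,t_k)|\le|\sigma_{jk}|/4$. Thus $V/p$ and $R/p$ have vanishing variances, while $ER/p\ge t$. ∎

## E Proof of Theorem 3

**Finiteness of $k_*$.** Let $Z,Z'$ be jointly normal standard variables with correlation $\rho$ and joint density $\varphi_\rho$. By (F1),
$$\psi(\rho)=\mathrm{Cov}\{b(Z),b_{\mu_*}(Z')\}=\sum_{k\ge2\text{ even}}\frac{\xi^{(k)}(0)\,\xi^{(k)}(\mu_*)}{k!}\rho^k.$$
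If $k_*=\infty$, all coefficients are nonnegative and the first is positive. Then $\liminf_{\rho\uparrow1}\psi'(\rho)>0$.

On the other hand, the $\rho$-derivative of the bivariate normal distribution function is $\varphi_\rho$ (Plackett, 1954). Hence
$$\psi'(\rho)\le\varphi_\rho(z,z-\mu_*)+\varphi_\rho(-z,-z-\mu_*)\to0\qquad\text{as }\rho\uparrow1,$$
a contradiction.

**Lower bound in (a).** Let $v=\mathrm{Var}(\mathrm{FDP})$ and $a=\mathrm{FDR}$. For even $k$, put $B_{i,k}=p^{-1}\sum_{j\in\mathcal H_i}u_j^{\otimes k}$. Inner products of these tensors are sums of the numbers $p^{-2}\sigma_{jl}^k$. Together with Jensen's inequality, this gives
$$\langle B_{0,k},B_{1,k}\rangle\ge0,\qquad\|B_{i,2}\|^k\le\|B_{i,k}\|^2\le\|B_{i,2}\|^2\le Cnv.\tag{18}$$
The last inequality follows from Theorem 1 for $i=0$, and from Lemma 2(b) and (5) for $i=1$.

The Hermite component of degree $k$ in (17), together with (5), gives
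$$\|(1-a)\xi_n^{(k)}(0)B_{0,k}-a\,\xi_n^{(k)}(\mu_*)B_{1,k}\|^2\le k!\,v.$$
By Lemma 1(a) and (18), we may replace $\xi_n$ by $\xi$:
$$\|(1-a)\xi^{(k)}(0)B_{0,k}-a\,\xi^{(k)}(\mu_*)B_{1,k}\|^2\le C_kv.\tag{19}$$

At $k=k_*$, the cross term in (19) is nonnegative, and the two coefficients are not both zero. Thus $\|B_{i,k_*}\|^2\le Cv$ for at least one $i$, and (18) gives $\|B_{i,2}\|\le Cv^{1/k_*}$. If $i=1$, then (19) at $k=2$ gives
$$\|B_{0,2}\|\le C(\|B_{1,2}\|+v^{1/2})\le Cv^{1/k_*}.$$
In both cases $v\ge c\,\bar\sigma^{k_*}$. Theorem 1 supplies the other two terms.

**Upper bound in (a).** For $k_*=2$, use the point masses from the proof of Theorem 2. Otherwise let $N=k_*/2-1$. For $1\le i\le N$, put $r_i=\xi^{(2i)}(0)/\xi^{(2i)}(\mu_*)>0$, with $r_i=1$ if both derivatives vanish.

The $N\times N$ matrix $A=(\tau^{(i-l)^2})_{i,l}$ tends to the identity as $\tau\downarrow0$. Fix $\tau\in(0,1)$ so small that $w^{(0)}=A^{-1}\mathbf 1$ and $w^{(1)}=A^{-1}(r_1,\dots,r_N)^T$ have positive entries. For $m=0,1$, let $\nu_m$ give mass $\tau^{l^2}w_l^{(m)}$ to the point with $e^{-s}=\tau^{N-l}$. For $\nu_1$, split each mass equally between the signals $\pm\mu_*$. Then
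$$\int e^{-2is}\,d\nu_m=\tau^{2iN-i^2}(Aw^{(m)})_i.$$
Since $E\{P_sb_\mu(Z)He_l(Z)\}=-e^{-ls}\xi^{(l)}(\mu)$ for $l\ge1$, the components of $D$ of degrees $2,4,\dots,2N$ vanish. Its odd components vanish by symmetry. Apply Lemma 6 with $k=k_*$.

**Lower bound in (b).** By part (a), it suffices to consider sequences with $v=\mathrm{Var}(\mathrm{FDP})\to0$. Corollary 1(b) and its proof give $\mathrm{Var}(R)=o(p^2)$. Since $R\le p$, it follows that $\|R-ER\|_4=o(p)$. By (6), $a=\mathrm{FDR}=\theta+o(1)$.

Take $U$ from Lemma 2(a), with $K$ as in the theorem. By (F1) and (F2), $\|U\|_4\le3$. Hence
$$E(L_aU)=E\{(\mathrm{FDP}-a)RU\}\le v^{1/2}\{ER+3\|R-ER\|_4\}=v^{1/2}\,ER\,\{1+o(1)\}.$$
The lower bound follows from Lemma 2(a), $\bar\sigma\ge\alpha$ and $p_0/ER=\theta/t$.

**Upper bound in (b).** Let $\mathbf w=\mathbf e_1+K\mathbf 1$, so that $|\mathbf w|^2=1+2K+nK^2$. The vectors $\mathbf w$, $\mathbf h(0)$ and $\mathbf h(\mu_*)$ lie in the plane spanned by $\mathbf e_1$ and $\mathbf 1$. By (7),
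$$\langle\mathbf w,\mathbf h(0)\rangle=\xi_n''(0),\qquad\langle\mathbf h(0),\mathbf h(\mu_*)\rangle=\frac{\xi_n''(0)\{n\xi_n''(\mu_*)+\gamma_n(\mu_*)\}}{n-1}.$$
If $K>-1/n$, the second inner product is positive and $\mathbf w\perp\mathbf h(\mu_*)$. If $K=-1/n$, it is nonpositive and $\mathbf w$ is parallel to $\mathbf h(0)$. In both cases,
$$\min_{\beta\ge0}\big|(1-\theta)p_0\,\mathbf h(0)-\beta\theta p_1\,\mathbf h(\mu_*)\big|=\frac{(1-\theta)p_0\,\xi_n''(0)}{|\mathbf w|},$$
and the minimizer $\beta$ stays bounded as $p\to\infty$.

Use one factor $W\sim N(0,I_n)$, with loading $\sqrt\alpha$ for the nulls and $\sqrt{\beta\alpha}$ for the alternatives. Then $\bar\sigma\ge\alpha$. Give the signals independent uniform signs, and let expectations average over these signs.

Both $E(L_\theta\mid W)$ and $E(R-ER\mid W)$ have the form $pP_rg(W)$. Here $g$ is even, centered and bounded by one, and $e^{-2r}=\alpha\max(1,\beta)$. By (F1), (F2) and conditional independence,
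$$\|L_\theta\|_4+\|R-ER\|_4=O(p\alpha+\sqrt p)=O(p\alpha).\tag{20}$$
The component of degree two of $E(L_\theta\mid W)$ is
$$\frac\alpha2\sum_i\{(1-\theta)p_0h_i(0)-\beta\theta p_1h_i(\mu_*)\}(W_i^2-1).$$
Mixed terms vanish because the tests are invariant under sign changes of coordinates $2,\dots,n$. Therefore
$$EL_\theta^2=\frac{(1-\theta)^2p_0^2\,\xi_n''(0)^2\alpha^2}{2|\mathbf w|^2}+O(p+p^2\alpha^4),\tag{21}$$
and the error term is $o(p^2\alpha^2)$.

Finally,
$$\mathrm{FDP}-\theta=\frac{L_\theta}{ER}+(\mathrm{FDP}-\theta)\Big(1-\frac R{ER}\Big).$$
Separating the cases $R\ge ER/2$ and $R<ER/2$ shows that $|\mathrm{FDP}-\theta|\le2(|L_\theta|+|R-ER|)/ER$. By (20), the last term in the display has $L^2$ norm $O(\alpha^2)$. By (21), $E(\mathrm{FDP}-\theta)^2$ therefore has the asymptotic value stated in the theorem. Some fixed choice of the signs has mean squared error, and hence variance, at most this average. ∎
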